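# The number of ellipsoids needed in conic approximation to quadratic optimization with linear complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Conic approximation methods bound a quadratic program with linear complementarity constraints by covering its feasible set with ellipsoids and solving one semidefinite program for each ellipsoid. This paper studies how many ellipsoids are needed for an error of at most $\epsilon$. When the feasible set is nonempty, bounded and of dimension $d$, we show that $O(\log^{\nu+1}(1/\epsilon))$ ellipsoids suffice. Here $\nu$ is the smallest of $\lfloor d/2\rfloor$ and the numbers of positive and negative eigenvalues of the Hessian. This exponent is attained for every $\nu\ge1$. For $n\ge3$ variables, the worst-case order is therefore $\log^{\lceil n/2\rceil}(1/\epsilon)$, while it is $\log^{n-1}(1/\epsilon)$ for covers chosen before the objective function. For a family of bilinear instances indexed by bipartite graphs, we find the exact exponent and show that it is NP-hard to compute. We also determine, up to a factor $2^{O(d)}$ for $d\ge 2$ and $\epsilon\le1/2$, the number of ellipsoids inside $[-1,1]^d$ needed to cover $[-1+\epsilon,1-\epsilon]^d$, as asked by Eisenbrand, Hähnle and Niemeier. The results concern the size of the best cover, not the time needed to find it.

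**Keywords** Cone of nonnegative quadratic functions · Conic approximation · Linear complementarity constraints · Ellipsoidal cover

**Mathematics Subject Classification** 90C26 · 90C33 · 52C17

## 1 Introduction

A quadratic function can be minimized over an ellipsoid by one semidefinite program, whether or not it is convex [10]. Conic approximation methods use this fact to bound harder problems from below. In this paper, we study them for the problem

$$
V=\min\ q(x)=\tfrac12x^TQx+f^Tx+c\quad\text{s.t.}\quad x\in F, \tag{QLCP}
$$

where $Q$ is a real symmetric $n\times n$ matrix and

$$
F=\{x\in\mathbb R^n\mid x\ge0,\ Ax+b\ge0,\ x^T(Ax+b)=0\}.
$$

We assume throughout that $F$ is nonempty and bounded. It is then a finite union of polytopes, and $d$ denotes their largest dimension.

We write $X\cdot Y=\operatorname{trace}(X^TY)$, and $X\succeq0$ means that $X$ is positive semidefinite. The numbers of positive and negative eigenvalues of $Q$ are $n_+(Q)$ and $n_-(Q)$. Inequalities and absolute values of vectors are taken componentwise. An ellipsoid is bounded and full-dimensional. The volume of the unit ball of $\mathbb R^d$ is $\omega_d$, and $\log$ has base 2.

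Sturm and Zhang [10] developed the theory of cones of nonnegative quadratic functions. Lu et al. [8] approximated these cones by adaptively refined unions of ellipsoids, and Deng et al. [3] proved convergence of such a scheme under convex quadratic constraints. For (QLCP), Zhou, Fang and Xing [12] used ellipsoids around boxes obtained by bisection, together with the cut $x^T(Ax+b)\le0$. For fixed data, their estimate of the number of iterations has order $\epsilon^{-n}$. Subdivision bounds that are polynomial in $1/\epsilon$, with an exponent governed by $n_-(Q)$, go back to Vavasis [11]. Dong and Luo [4] obtained relaxations with $O(n\log(1/\epsilon))$ variables, but these are mixed-integer programs.

The closest earlier work comes from the geometry of numbers. Eisenbrand, Hähnle and Niemeier [5] asked how many ellipsoids contained in $[-1,1]^d$ are needed to cover $[-1+\epsilon,1-\epsilon]^d$. Using a geometric grid, they gave the upper bound $2^{O(d\log d)}(1+\log(1/\epsilon))^d$. They proved a lower bound of order $\log^{d-1}(1/\epsilon)$ for axis-parallel ellipsoids only. Naszódi and Venzin [9] extended their related covering by parallelepipeds to other convex bodies. None of these covers depends on an objective function.

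The purpose of adaptive refinement, however, is to fit the cover to the objective function. This suggests a question that does not depend on any refinement rule: *how many ellipsoids does the best cover need for a given instance, and how much is saved by knowing the objective function?* We have not found this question in the literature.

We show that knowing the objective function roughly halves the worst-case exponent of $\log(1/\epsilon)$. With

$$
\nu=\min\{n_+(Q),\ n_-(Q),\ \lfloor d/2\rfloor\},
$$

a cover by $2^{O(n^2)}(1+\log(\Gamma/\epsilon))^{\nu+1}$ ellipsoids always exists, where $\Gamma\ge\epsilon$ bounds the range of $q$ on $F$ (Theorem 1). Thus a Hessian with one negative eigenvalue needs only $O(\log^2(1/\epsilon))$ ellipsoids in every fixed dimension. On a particular feasible set, the bilinear objective of a bipartite graph has an exponent exactly one more than the uniquely restricted matching number of the graph (Theorem 2). This shows that Theorem 1 is sharp. Covers chosen before the objective function need order $\log^d(1/\epsilon)$ in the worst case when $d\ge2$ (Theorem 4). That lower bound rests on an identity with hyperbolic volume, which also closes the gap left in [5] (Theorem 3).

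The paper is arranged as follows. Section 2 defines the relaxations and gives some tools for constructing covers. Section 3 proves the upper bound and then treats bilinear objectives and objective-independent covers. Section 4 contains examples, and Sect. 5 concludes.

## 2 Conic relaxation and ellipsoidal covers

Write an ellipsoid as $E=\{x\mid h(x)\ge0\}$, where $h(x)=1-(x-\bar x)^TP(x-\bar x)$ and $P\succ0$. Its conic relaxation is

$$
\begin{aligned}
V_E=\min\ &\tfrac12Q\cdot X+f^Tx+c\\
\text{s.t. }\ &X\succeq xx^T,\qquad P\cdot(X-xx^T)\le h(x),\\
&A\cdot X+b^Tx\le0 .
\end{aligned} \tag{1}
$$

For a finite family $\mathcal E$ of ellipsoids covering $F$, let $V(\mathcal E)=\min_{E\in\mathcal E}V_E$. This is the relaxation of [12], in the form of Theorem 9 there, with arbitrary ellipsoids allowed.

We also consider the stronger bound $V^+(\mathcal E)$ obtained by adding

$$
x\ge0,\qquad Ax+b\ge0,\qquad A\cdot X+b^Tx=0
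$$

to (1). Clearly $V(\mathcal E)\le V^+(\mathcal E)\le V$. Let $N(\epsilon)$ be the least size of a cover with $V(\mathcal E)\ge V-\epsilon$, and define $N^+(\epsilon)$ in the same way from $V^+$. Then $N^+(\epsilon)\le N(\epsilon)$.

**Lemma 1** [10] *Without its last constraint, problem (1) has the optimal value $\min_{x\in E}q(x)$.*

To bound $N(\epsilon)$ from above, it is therefore enough to cover $F$ by ellipsoids on which $q\ge V-\epsilon$.

We may do this one simplex at a time. The set $F$ is the union of at most $2^n$ polytopes, one for each complementarity pattern, and each has at most $\binom{2n}{n}$ vertices. By Carathéodory's theorem, $F$ is a union of $2^{O(n^2)}$ simplices of dimension at most $d$. Note also that $d\le n-1$, since an $n$-dimensional piece would force $A=0$ and $b=0$, making $F$ unbounded.

The next lemma turns flat or unbounded convex quadratic regions into ellipsoids.

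**Lemma 2** *Let $\Delta$ be a polytope with affine hull $L$, let $\varphi$ be a convex function of degree at most two on $L$, and let $\delta>0$. If an open set $O\subseteq\mathbb R^n$ contains $\{x\in L\mid\varphi(x)\le\delta\}$, then $Z=\{x\in\Delta\mid\varphi(x)\le0\}$, when nonempty, lies in an ellipsoid contained in $O$.*

*Proof* Let $\pi$ be the orthogonal projection onto $L$. Choose a nonnegative, strictly convex quadratic function $\psi$ with $\psi<\delta$ on $\Delta$. For $\kappa>0$, the set

$$
E_\kappa=\{x\mid\varphi(\pi x)+\psi(x)+\kappa\|x-\pi x\|^2\le\delta\}
$$

is an ellipsoid containing $Z$. As $\kappa\to\infty$, these compact sets decrease to a subset of $\{x\in L\mid\varphi(x)\le\delta\}$. Hence $E_\kappa\subseteq O$ for large $\kappa$. $\square$

**Lemma 3** *Let $\Delta$ and $L$ be as in Lemma 2, and let $\rho,\epsilon>0$ and $R\ge1$. Suppose that $q(x)-V=\rho\,g_0(u(x))$ on $L$, where $u:L\to\mathbb R^k$ is affine and $g_0$ is a quadratic form whose matrix has entries in $[-1,1]$. Then the points $z\in\Delta$ with*

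$$
\|u(z)\|_\infty\le R,\qquad q(z)-V\ge(\rho-\epsilon)/2
$$

*can be covered by at most $(5kR)^{2k}$ ellipsoids on which $q>V-\epsilon$.*

*Proof* Put $\delta=1/(24k^{3/2}R)$. A grid covers $[-R,R]^k$ by at most $(5kR)^{2k}$ balls of radius $\delta$ centered in this cube. On each concentric ball of radius $2\delta$, the oscillation of $g_0$ is at most $k(2\sqrt kR+4\delta)4\delta\le1/2$.

Suppose the ball with center $u^0$ contains $u(z)$ for one of the stated points $z$. Then $q-V\ge-\epsilon/2$ wherever $\|u(x)-u^0\|\le2\delta$. Apply Lemma 2 with $\varphi=\|u-u^0\|^2-\delta^2$, level $3\delta^2$ and $O=\{q>V-\epsilon\}$. $\square$

All our lower bounds for (QLCP) use one feasible set. Let $n=d+1$ and

$$
(Ax+b)_i=x_n\quad(i\le d),\qquad (Ax+b)_n=1-x_1-\dots-x_n. \tag{2}
$$

Then $\{x\ge0,\ Ax+b\ge0\}$ is a simplex and $x^T(Ax+b)=x_n(1-x_n)$. Consequently,

$$
F=\Delta_d\cup\{(0,\dots,0,1)^T\},\qquad 
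\Delta_d=\{x\ge0\mid x_n=0,\ x_1+\dots+x_d\le1\}.
$$

For these data, $A\cdot X+b^Tx=x_n-X_{nn}$.

## 3 The number of ellipsoids for problem (QLCP)

We shall write $q-V$ as a sum of squares and products of linear forms, with little cancellation between the terms. A square has the same shape at every scale, whereas a product $\xi\eta$ requires a guess of the relative sizes of $\xi$ and $\eta$. Each product thus costs one logarithm, and the size of $q-V$ costs one more.

Let $g$ be a quadratic form on $\mathbb R^p$. We call a basis $\beta^1,\dots,\beta^p$ *normal* if, for some $r$,

$$
g\Big(\sum_ja_j\beta^j\Big)=\sum_{j=1}^ra_{2j-1}a_{2j}+\sum_{j>2r}\sigma_ja_j^2,\qquad\sigma_j\in\{-1,0,1\}. \tag{3}
$$

For $j\le2r$, let $j'$ be the index paired with $j$. Put $K=2p\,3^p$. The proof of the next lemma uses the complete pivoting rule of Bunch and Parlett [2].

**Lemma 4** *There is a family of at most $2^pp!$ normal bases such that every $z>0$ has an expansion $z=\sum_ja_j\beta^j$ in one of them with*

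$$
|a_j\beta^j|\le Kz,\qquad j=1,\dots,p. \tag{4}
$$

*Proof* Let $G=(g_{ik})$ be the matrix of $g$. A pivot is a set $S=\{i\}$ with $g_{ii}\ne0$, or a set $S=\{i,k\}$ with $\det G_{SS}<0$. If $T$ is the set of the remaining indices, then

$$
g(y)=g_S\big(y_S+G_{SS}^{-1}G_{ST}y_T\big)+g'(y_T),
$$

where $g_S$ has the matrix $G_{SS}$ and $g'$ is the Schur complement. The form $g_S$ is a signed square or a product of two independent linear forms. Continue with $g'$ until the remaining form is zero, and keep the remaining variables as coordinates.

Each pivot sequence gives a normal basis, determined up to scaling and ordering. There are at most $2^pp!$ sequences. The process commutes with positive diagonal changes of variables, and the vectors $a_j\beta^j$ do not depend on the scaling of the basis. It therefore suffices to find a suitable sequence when $z$ is the all-ones vector $\mathbf 1$.

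At each step, let $\gamma$ be the largest absolute value of an entry of the current matrix. If some $|g_{ii}|\ge\gamma/2$, use the pivot $\{i\}$. Otherwise use a pivot $\{i,k\}$ with $|g_{ik}|=\gamma$, whose determinant is at most $-3\gamma^2/4$. In both cases, the entries of $G_{SS}^{-1}G_{ST}$ have absolute value at most 2. In the second case,

$$
g_S(y_i,y_k)=\kappa\Big(y_i+\frac{g_{kk}}\kappa y_k\Big)\Big(y_k+\frac{g_{ii}}\kappa y_i\Big),\qquad
\kappa=g_{ik}\Big(1+\sqrt{1-g_{ii}g_{kk}/g_{ik}^2}\Big),
$$

and $|g_{ii}/\kappa|,|g_{kk}/\kappa|\le1/2$.

Up to scalar factors, the new coordinates are thus the entries of $My$ with $M=BU$. Here $U$ is unit upper triangular in the pivot order, with entries bounded by 2 in absolute value. The matrix $B$ is block diagonal, with blocks of order at most two, unit diagonal, and other entries bounded by $1/2$. In the maximum row sum norm, $\|M\|\le3p$, $\|U^{-1}\|\le3^{p-1}$ and $\|B^{-1}\|\le2$. Finally, $a_j\beta^j$ is $(M\mathbf 1)_j$ times the $j$-th column of $M^{-1}$, so its entries are bounded by $K$. $\square$

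Copositivity now prevents cancellation in (3).

**Lemma 5** *Suppose that $g\ge0$ on $\mathbb R^p_+$ and that (4) holds. Then $|a_ja_{j'}|\le Kg(z)$ for $j\le2r$, and $|\sigma_j|a_j^2\le Kg(z)$ for $j>2r$.*

*Proof* By (4), $g(z+\delta a_j\beta^j)\ge0$ for $|\delta|\le1/K$. For $j\le2r$, this value is $g(z)+\delta a_ja_{j'}$, and we take $\delta=\pm1/K$. For $j>2r$, it is $g(z)+\sigma_j(2\delta+\delta^2)a_j^2$, and we take $\delta=-\sigma_j/K$. $\square$

Homogenization can create one additional product. The next lemma shows that this product does not cost a logarithm. Put $t(y)=y_1+\dots+y_p$ and $\tau_j=t(\beta^j)$. Let $\nu_0$ be the smaller of the numbers of positive and negative eigenvalues of $g$ restricted to $\{t=0\}$.

**Lemma 6** *In the setting of Lemma 5, let $t(z)=1$, $\rho>0$ and $g(z)\le\rho$. Then $r\le\nu_0+1$. If $r=\nu_0+1$, there is an index $j\le2r$ with*

$$
\tau_j\ne0,\qquad |a_{j'}|\le4pK\rho\,|\tau_j|. \tag{5}
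$$

*Proof* For any $\alpha_1,\dots,\alpha_r>0$, let $W_\pm$ be the span of the vectors $\alpha_i\beta^{2i-1}\pm\alpha_i^{-1}\beta^{2i}$, $i=1,\dots,r$. These vectors are orthonormal for $\pm g$. Intersecting $W_+$ and $W_-$ with $\{t=0\}$ gives $r-1\le\nu_0$.

Suppose that no index satisfies (5). Then $|\tau_j|\le|a_{j'}|/(4pK\rho)$ for every $j\le2r$. Lemma 5 gives

$$
|a_j\tau_j|\le\frac1{4p},\qquad |\tau_j\tau_{j'}|\le\kappa^2,\quad\text{where }\kappa^2=\frac1{16p^2K\rho}.
$$

Hence $y=\sum_{j>2r}a_j\beta^j$ satisfies $t(y)\ge3/4$ and $|g(y)|\le pK\rho$.

Choose the $\alpha_i$ so that $|\alpha_i\tau_{2i-1}|\le\kappa$ and $|\alpha_i^{-1}\tau_{2i}|\le\kappa$. For $w\in W_\pm$, the Cauchy–Schwarz inequality gives $t(w)^2\le2p\kappa^2|g(w)|$. The vector $\tilde w=w-t(w)y/t(y)$ lies in $\{t=0\}$. Since $y$ and $w$ are $g$-orthogonal,

$$
|g(\tilde w)-g(w)|=\frac{t(w)^2|g(y)|}{t(y)^2}\le\frac29|g(w)|.
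$$

Thus $\{t=0\}$ contains both a positive definite and a negative definite subspace of dimension $r$. It follows that $r\le\nu_0$. $\square$

**Theorem 1** *Let $F$ be nonempty and bounded, and let $\nu=\min\{n_+(Q),n_-(Q),\lfloor d/2\rfloor\}$. If $\Gamma\ge\max_Fq-V$ and $0<\epsilon\le\Gamma$, then*

$$
N(\epsilon)\le2^{Cn^2}\big(1+\log(\Gamma/\epsilon)\big)^{\nu+1},
$$

*where $C$ is an absolute constant. If $\nu=0$, then $N(\epsilon)\le2^{Cn^2}$ for all $\epsilon>0$.*

*Proof* It suffices to cover one simplex $\Delta\subseteq F$ with $p\le d+1$ vertices. Let $L$ be its affine hull.

If $\nu=0$, then $q$ is concave or convex on $L$. Let $\ell$ be $q$ itself in the first case, and its tangent plane at a minimizer over $\Delta$ in the second. Then $\ell$ is concave, $\ell\le q$ on $L$, and $\ell\ge V$ on $\Delta$. Lemma 2 with $\varphi=V-\ell$, $\delta=\epsilon/2$ and $O=\{q>V-\epsilon\}$ covers $\Delta$ by one ellipsoid.

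In general, scale so that $\Gamma=1$, and identify $L$ with $\{y\in\mathbb R^p\mid t(y)=1\}$ through barycentric coordinates. Let $g$ be the quadratic form that equals $q-V$ on $L$. It is nonnegative on $\mathbb R^p_+$. Its restriction to $\{t=0\}$ is equivalent to a restriction of $Q/2$ to a subspace of dimension $p-1$, so $\nu_0\le\nu$. Evaluation at the vertices and edge midpoints of $\Delta$ gives $|g_{ik}|\le2$.

In each basis of Lemma 4, rescale every pair so that $\|\beta^j\|_1=\|\beta^{j'}\|_1$. Since $\frac12=(\beta^j)^TG\beta^{j'}\le2\|\beta^j\|_1^2$, these norms are at least $1/2$.

Take $z>0$ with $t(z)=1$, and an expansion satisfying (4). Then $\|a_j\beta^j\|_1\le K$, so

$$
|a_j\tau_j|\le K\quad\text{and}\quad|a_j|\le2K\qquad(j\le2r). \tag{6}
$$

Let $\rho$ be the smallest of $\epsilon,2\epsilon,4\epsilon,\dots$ that is at least $g(z)$. Then $g(z)\ge(\rho-\epsilon)/2$, and $\rho$ takes at most $2+\log(1/\epsilon)$ values.

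For the $i$-th pair, we choose $s_i>0$ such that

$$
|a_{2i-1}|\le s_i,\qquad|a_{2i}|\le R\rho/s_i,\qquad\text{where }R=4pK^2. \tag{7}
$$

Normally, let $s_i$ be the smallest of $\rho,2\rho,4\rho,\dots$ that is at least $|a_{2i-1}|$. If $s_i=\rho$, then (7) follows from (6). Otherwise $s_i<2|a_{2i-1}|$, and (7) follows from Lemma 5. Such an $s_i$ takes at most $1+\log(4K/\epsilon)$ values for each $\rho$.

If $r=\nu_0+1$, we treat one pair differently. Take an index satisfying (5). After possibly exchanging the two members of its pair, it has the form $2i-1$. Put $s_i=K/|\tau_{2i-1}|$. Then (7) follows from (5) and (6), and this $s_i$ depends only on the basis and the index. In all cases, at most $\nu_0$ pairs are treated in the normal way.

Define a linear map $u$ on vectors $y=\sum_j\tilde a_j\beta^j$ by

$$
u_{2i-1}=\frac{\tilde a_{2i-1}}{s_i},\qquad u_{2i}=\frac{s_i\tilde a_{2i}}{\rho}\quad(i\le r),\qquad u_j=\frac{|\sigma_j|\tilde a_j}{\sqrt\rho}\quad(j>2r).
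$$

Then $g(y)=\rho\,g_0(u(y))$, where $g_0$ is the form on the right of (3). By (7) and Lemma 5, $\|u(z)\|_\infty\le R$.

As $z$ varies, the number of triples $(\rho,u,g_0)$ that occur is at most

$$
2^pp!\,(p+1)\big(2+\log(1/\epsilon)\big)\big(1+\log(4K/\epsilon)\big)^{\nu_0}.
$$

For each triple, Lemma 3 covers all the corresponding points $z$ by $(5pR)^{2p}=2^{O(p^2)}$ ellipsoids on which $q>V-\epsilon$. These finitely many closed sets cover the relative interior of $\Delta$, and hence all of $\Delta$. Summing over the simplices and using Lemma 1 completes the proof. $\square$

### 3.1 Bilinear objective functions

Let $H$ be a bipartite graph on $\{1,\dots,d\}$ with at least one edge, and put

$$
q_H(x)=\sum_{ij\in H}x_ix_j .
$$

A matching is *uniquely restricted* if it is the only perfect matching of the subgraph induced by its vertices [7]. Let $\mu(H)$ be the largest size of such a matching.

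**Theorem 2** *For the constraints (2) and the objective function $q_H$, both $N(\epsilon)$ and $N^+(\epsilon)$ are $\Theta(\log^{\mu(H)+1}(1/\epsilon))$ as $\epsilon\to0$. The implied constants depend only on $d$.*

*Proof* Write $q=q_H$ and $\mu=\mu(H)$, and note that $V=0$. We prove the upper bound for $N$ and the lower bound for $N^+$.

*Upper bound.* One small ball covers the isolated point of $F$. Let $z$ be a relative interior point of $\Delta_d$. Let $k$ be the largest integer in $[0,\lceil\log(1/\epsilon)\rceil]$ with $q(z)\le2^{-k}$, and put $\rho=2^{-k}$. Then $q(z)\ge(\rho-\epsilon)/2$.

The integers $s_i=\lceil\log(1/z_i)\rceil$, $i\le d$, satisfy

$$
s\ge0,\qquad s_i+s_j\ge k\quad(ij\in H).
$$

Decrease $s$ to a minimal integer solution of this system. We still have $z_i\le2^{1-s_i}$. Call an edge *tight* if $s_i+s_j=k$. By minimality, every vertex has $s_i=0$ or lies on a tight edge. In particular, $s_i\le k$.

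Call a component of the graph of tight edges *free* if it has no vertex with $s_i=0$. Choose one tight edge from each free component, obtaining a matching $M$. The sum of the $s_i$ over the vertices of $M$ is $k|M|$. Hence every perfect matching on these vertices consists of tight edges. Since the edges of $M$ lie in different components, such a matching must equal $M$. There are therefore at most $\mu$ free components.

The vector $s$ is determined by $k$, the tight edges, its zero entries, and one entry in each free component. So only $O(\log^{\mu+1}(1/\epsilon))$ pairs $(k,s)$ occur. With $u_i=2^{s_i}x_i$, we have

$$
q(x)=\rho\sum_{ij\in H}2^{k-s_i-s_j}u_iu_j,\qquad\|u(z)\|_\infty\le2 .
$$

Lemma 3 gives a bounded number of ellipsoids for each pair $(k,s)$. Their union is closed, so it covers $\Delta_d$.

*Lower bound.* Take a uniquely restricted matching of size $\mu$. Denote the variables of its $i$-th edge by $y_i$ and $w_i$, with all the $y_i$ on the same side of $H$. Draw an arc $i\to j$ whenever $i\ne j$ and $y_iw_j$ is a term of $q$. A directed cycle would give a second perfect matching. We may therefore number the edges so that $y_iw_j$ occurs only when $i\le j$. Let $L$ be the coordinate subspace of these $2\mu$ variables.

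Consider the integer vectors $(k,l_1,\dots,l_\mu)$ with

$$
2\log(4\mu)\le k\le\tfrac12\log(1/\epsilon),\qquad0\le l_1\le\dots\le l_\mu\le k/2 .
$$

There are $\Theta(\log^{\mu+1}(1/\epsilon))$ of them. To each we attach $\rho=4^{-k}$, the point $\zeta\in L$ with

$$
\zeta_{y_i}=2^{-k+l_i},\qquad\zeta_{w_i}=2^{-k-l_i},
$$

and the box $B=\{x\in L\mid\zeta\le x\le2\zeta\}$. Each box lies in $\Delta_d$. Since $\zeta_{y_i}\zeta_{w_j}\le\rho$ for $i\le j$, and $\epsilon\le\rho$, we have

$$
q+\epsilon\le C_1\rho\ \text{ on }B,\qquad C_1=5\mu^2. \tag{8}
$$

Let $V^+(\mathcal E)\ge-\epsilon$, and fix $E=\{h\ge0\}\in\mathcal E$ with matrix $P$. Write $P(v)=v^TPv$, and let $\lambda>0$ be the maximum of $-q(v)/P(v)$ over $v\in L\setminus\{0\}$. Thus

$$
\lambda P(v)\ge-q(v)\qquad(v\in L). \tag{9}
$$

If $z\in E\cap L\cap\Delta_d$, $v\in L$ and $P(v)\le h(z)$, then $(z,zz^T+vv^T)$ is feasible for the strengthened problem (1). Its value is $q(z)+q(v)$. Minimizing over $v$ gives

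$$
\lambda h(z)\le q(z)+\epsilon. \tag{10}
$$

Let $D(B)=\operatorname{vol}(E\cap B)/\operatorname{vol}(B)$, with volumes taken in $L$. We shall show that $\sum_BD(B)$ is bounded.

Suppose that $D(B)\ge\delta>0$, and put $\vartheta=\delta/(4\mu)$. The volume of a convex body is at most its inradius times its surface area, and a convex subset of the unit cube in $\mathbb R^{2\mu}$ has surface area at most $4\mu$. Hence there is $z\in B$ such that $z\pm v\in E\cap B$ whenever $v\in L$ and $\sum_j(v_j/\zeta_j)^2\le\vartheta^2$, the sum being over the coordinates of $L$. For these $v$, the inequalities $h(z\pm v)\ge0$, (8) and (10) give

$$
\lambda P(v)+\lambda|\nabla h(z)^Tv|\le\lambda h(z)\le C_1\rho. \tag{11}
$$

Now let $B$ and $B'$ both have density at least $\delta$, and mark the data of $B'$ with primes. Let $e_{y_i}$ and $e_{w_i}$ be the unit vectors of $y_i$ and $w_i$. Apply (9) to

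$$
v=\vartheta\big(\gamma\,\zeta_{y_i}e_{y_i}-\gamma^{-1}\zeta'_{w_i}e_{w_i}\big),\qquad\gamma^2=\sqrt{\rho'/\rho}.
$$

Using $P(v^1+v^2)\le2P(v^1)+2P(v^2)$ and (11) for the two boxes, we obtain

$$
\vartheta^2\,2^{l_i-l_i'}\sqrt{\rho\rho'}=-q(v)\le2C_1(\gamma^2\rho+\gamma^{-2}\rho')=4C_1\sqrt{\rho\rho'}.
$$

By symmetry,

$$
2^{|l_i-l_i'|}\le4C_1\vartheta^{-2},\qquad i=1,\dots,\mu. \tag{12}
$$

Next assume that $k\ge k'$. Apply (9), and (11) for $B'$, to $v=\vartheta(\zeta'_{y_1}e_{y_1}-\zeta'_{w_1}e_{w_1})/\sqrt2$. This gives $\lambda h(z')\ge\vartheta^2\rho'/2$.

For each coordinate $j$ of $L$, (11) gives $\lambda|\partial_jh(z)|\le C_1\rho/(\vartheta\zeta_j)$, and (12) gives $|z_j'-z_j|\le8C_1\vartheta^{-2}2^{k-k'}\zeta_j$. Since $h$ is concave,

$$
\tfrac12\vartheta^2\rho'\le\lambda h(z)+\lambda\nabla h(z)^T(z'-z)\le C_1\rho\big(1+16\mu C_1\vartheta^{-3}2^{k-k'}\big).
$$

As $\rho'/\rho=4^{k-k'}$, it follows that $2^{k-k'}=O(\vartheta^{-5})$.

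Together with (12), this shows that for each $j\ge1$ at most $O(j^{\mu+1})$ boxes have $D(B)\ge2^{-j}$. Therefore

$$
\sum_BD(B)=O\Big(\sum_{j\ge1}j^{\mu+1}2^{-j}\Big)=O(1),
$$

uniformly in $E$ and $\epsilon$. Every box is covered by $\mathcal E$, so its densities over $E\in\mathcal E$ sum to at least one. Hence $|\mathcal E|=\Omega(\log^{\mu+1}(1/\epsilon))$. $\square$

**Corollary 1** *The exponent $\nu+1$ in Theorem 1 is attained for all $d\ge2$ and $1\le\nu\le\lfloor d/2\rfloor$. For fixed $n\ge3$, the largest order of $N(\epsilon)$ or $N^+(\epsilon)$ over instances with nonempty bounded $F$ is $\log^{\lceil n/2\rceil}(1/\epsilon)$. Computing the exponent for the instances of Theorem 2 is NP-hard.*

*Proof* If $H$ consists of $\nu$ disjoint edges and isolated vertices, then $\mu(H)=n_+(Q)=n_-(Q)=\nu$. This proves the first claim. The second follows because $d\le n-1$ always holds, with equality for (2). The third follows because computing $\mu(H)$ is NP-hard for bipartite graphs [7]. $\square$

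*Remark 1* The lower bound applies to $V(\mathcal E)$ and $V^+(\mathcal E)$, however the ellipsoids are chosen. It does not apply once products of linear constraints are added. For example, the constraints $X_{ij}\ge0$ make these particular instances exact.

### 3.2 Covers chosen before the objective function

We first measure an ellipsoid in logarithmic coordinates. In the Klein model, hyperbolic $d$-space is the open unit ball with the volume element $(1-\|y\|^2)^{-(d+1)/2}dy$. We use the following bound of Thurston; see [1, Sect. C.2]. For $d\ge2$, every Euclidean simplex in the closed unit ball has hyperbolic volume at most $\pi/(d-1)!$.

The identity in the next proof is a case of the duality for Funk volumes studied by Faifman [6]. We verify it directly.

**Lemma 7** *If $d\ge2$ and $E\subseteq\mathbb R^d_+$ is an ellipsoid, then*

$$
\int_E\frac{dx}{x_1\cdots x_d}\le\pi d\,\omega_d .
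$$

*Proof* Parametrize $E$ by $x_i=\bar x_i(1+w_i^Tu)$, $\|u\|\le1$, where $\bar x>0$ is its center. Since $E\subseteq\mathbb R_+^d$, we have $\|w_i\|\le1$. Let $W$ be the matrix with columns $w_i$, and let $S=\operatorname{conv}\{0,w_1,\dots,w_d\}$.

For positive $\ell_0,\dots,\ell_d$, the Feynman parameter formula states that

$$
\frac1{\ell_0\cdots\ell_d}=d!\int\frac{d\alpha_1\cdots d\alpha_d}{(\alpha_0\ell_0+\dots+\alpha_d\ell_d)^{d+1}},
$$

where the integral is over $\alpha_0,\dots,\alpha_d\ge0$ with sum one. Take $\ell_0=1$ and $\ell_i=1+w_i^Tu$. Tonelli's theorem gives

$$
\int_E\frac{dx}{x_1\cdots x_d}=\int_{\|u\|\le1}\frac{|\det W|\,du}{\ell_1\cdots\ell_d}=d!\int_S\int_{\|u\|\le1}\frac{du\,dy}{(1+y^Tu)^{d+1}} .
$$

For $\|y\|<1$, the map $u\mapsto u/(1+y^Tu)$ has Jacobian $(1+y^Tu)^{-(d+1)}$. It sends the unit ball onto $\{v\mid\|v\|\le1-y^Tv\}$. This is an ellipsoid with one semi-axis $(1-\|y\|^2)^{-1}$ and $d-1$ semi-axes $(1-\|y\|^2)^{-1/2}$. The inner integral is therefore $\omega_d(1-\|y\|^2)^{-(d+1)/2}$.

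Thus the integral over $E$ equals $d!\,\omega_d$ times the hyperbolic volume of $S$, and Thurston's bound finishes the proof. $\square$

**Theorem 3** *Let $d\ge2$ and $0<\epsilon<1$. The least number $m(d,\epsilon)$ of ellipsoids contained in $[-1,1]^d$ that cover $[-1+\epsilon,1-\epsilon]^d$ satisfies*

$$
m(d,\epsilon)\ge\frac{\ln^d(1/\epsilon)}{\pi d\,\omega_d}.
$$

*For $\epsilon\le1/2$, we have $m(d,\epsilon)^{1/d}=\Theta(\sqrt d\,\log(1/\epsilon))$ with absolute constants.*

*Proof* After translation by $\mathbf 1$, the ellipsoids lie in $\mathbb R^d_+$ and cover $[\epsilon,1]^d$. This cube has measure $\ln^d(1/\epsilon)$ for $dx/(x_1\cdots x_d)$, so Lemma 7 gives the inequality.

The second claim follows from $\omega_d\le(2\pi e/d)^{d/2}$ and the construction in the proof of [5, Theorem 2.3]. That construction uses at most $2^d(1+C\sqrt d\log(1/\epsilon))^d$ ellipsoids for an absolute constant $C$. $\square$

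Returning to (QLCP), let $U(\epsilon)$ be the least size of one cover $\mathcal E$ of $F$ such that $V(\mathcal E)\ge V-\epsilon$ for every objective function with $|Q_{ij}|\le1$ and $|f_i|\le1$.

**Theorem 4** *For every fixed nonempty bounded $F$, we have $U(\epsilon)=O(\log^d(1/\epsilon))$ as $\epsilon\to0$. For the constraints (2) with $d\ge2$ and $\epsilon<1/d$,*

$$
U(\epsilon)\ge\frac{\ln^d(1/(d\epsilon))}{\pi d\,\omega_d}.
$$

*Proof* For the upper bound, we adapt the grid of [5]. Points are covered by small balls, so consider a simplex of $F$ with barycentric coordinates $y_0,\dots,y_k$, where $1\le k\le d$. By symmetry, it suffices to cover the points $z$ with $z_0\ge1/(k+1)$.

Let $0<\eta\le1/d$ and $\delta=1/(8d^2)$. For each $i\ge1$, divide the range $[\eta,1+\eta]$ of $y_i+\eta$ into $O(\log(2/\eta))$ intervals whose endpoints have ratio at most $1+\delta$. Take a product cell containing $z$. Dilating its inscribed ellipsoid by $\sqrt k$ covers the cell. On the dilate by $2\sqrt k$, we have

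$$
|y_i-z_i|\le2\sqrt k\,\delta\,(z_i+\eta),\qquad i\ge1.
$$

It follows that $y_i\ge-\eta$ for $i\ge1$, and $y_0\ge1/(k+1)-4\sqrt k\,\delta\ge0$.

Lemma 2 now gives a cover of $F$ by $O(\log^d(2/\eta))$ ellipsoids, all within distance $O(\eta)$ of $F$. The admissible objective functions have a common Lipschitz constant near $F$. We take $\eta$ to be a small multiple of $\epsilon$ and use Lemma 1.

For the lower bound, use the objective functions $x_1,\dots,x_d$, each with $V=0$. If $x\in E$ and $x_n=0$, then $(x,xx^T)$ is feasible for (1). Hence the section of each $E\in\mathcal E$ by $\{x_n=0\}$ lies in $\{x_1,\dots,x_d\ge-\epsilon\}$. After translation by $\epsilon\mathbf 1$, these sections lie in $\mathbb R^d_+$ and cover $[\epsilon,1/d]^d$. Each is empty, a point or an ellipsoid of $\mathbb R^d$, so Lemma 7 applies. $\square$

## 4 Examples

The following examples are exact and involve no computation.

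*Example 1* Bisection can be far from optimal. Take (2) with $n\ge2$ and $q(x)=x_n$. The proof of the case $\nu=0$ in Theorem 1 gives $N(\epsilon)\le2$.

The general scheme of [12] starts from $[0,1]^n$ and halves longest edges, so the edge lengths of a box differ by a factor of at most two. A box meeting $\Delta_d$ has $x_n$-range $[0,l]$ for some $l$. Its ellipsoid contains a point with $x_n\le-(\sqrt n-1)l/2$, and this point satisfies the cut $x_n(1-x_n)\le0$. An error of at most $\epsilon$ forces $l=O(\epsilon)$, so $\Omega(\epsilon^{-(n-1)})$ boxes are needed.

*Example 2* The inertia does not determine the exponent. Take (2) with $d=2k$, $k\ge3$, and consider

$$
q_1=\sum_{i=1}^kx_ix_{k+i},\qquad q_2=\sum_{1\le i,j\le k,\ i\ne j}x_ix_{k+j}.
$$

Both Hessians have $k$ positive and $k$ negative eigenvalues. By Theorem 2, $q_1$ needs $\Theta(\log^{k+1}(1/\epsilon))$ ellipsoids.

For $q_2$, each row of the biadjacency matrix has only one zero. The matrix therefore has no $3\times3$ submatrix that can be permuted to triangular form, and $\mu(H)=2$. So $q_2$ needs $\Theta(\log^3(1/\epsilon))$ ellipsoids. An objective-independent cover needs $\Theta(\log^{2k}(1/\epsilon))$.

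*Example 3* The logarithms come from degenerate minimizers. Suppose that the following holds for every complementarity piece $\Delta$ of $F$ and every global minimizer $x^*\in\Delta$. If $T$ is the lineality space of the tangent cone of $\Delta$ at $x^*$, then $Q$ is positive definite on $T$, and $\nabla q(x^*)^Tv>0$ for all tangent directions $v\notin T$.

For large $C$, the concave function

$$
\ell(x)=\nabla q(x^*)^T(x-x^*)-C\operatorname{dist}(x-x^*,T)^2
$$

is at most $q-V$ everywhere. It is nonnegative on a neighborhood of $x^*$ in $\Delta$. For every $\epsilon$, Lemma 2 covers this fixed neighborhood by one ellipsoid on which $q>V-\epsilon$. Every nonoptimal point has a fixed ball around it on which $q\ge V$. By compactness, $N(\epsilon)$ stays bounded as $\epsilon\to0$.

## 5 Conclusion

For quadratic programs with a nonempty bounded linear complementarity set, the least number of ellipsoids in an $\epsilon$-accurate conic relaxation is polylogarithmic in $1/\epsilon$. Its worst-case exponent is $\nu+1$ when $\nu\ge1$, and the number is bounded when $\nu=0$. With $n\ge3$ variables, fitting the cover to the objective function lowers the worst-case exponent from $n-1$ to $\lceil n/2\rceil$.

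The lower bounds hold for every refinement rule based on these relaxations. The upper bounds are existence results, and the construction in Theorem 1 uses the value $V$. We do not know whether a rule based on the sensitive points of [12] can attain them, or whether the factor $2^{O(n^2)}$ can be reduced to $2^{O(n\log n)}$. It also remains open whether every instance has an integer exponent, as the instances of Theorem 2 do.

## References

1. Benedetti, R., Petronio, C.: Lectures on Hyperbolic Geometry. Springer, Berlin (1992)
2. Bunch, J.R., Parlett, B.N.: Direct methods for solving symmetric indefinite systems of linear equations. SIAM J. Numer. Anal. **8**, 639–655 (1971)
3. Deng, Z., Fang, S.-C., Jin, Q., Lu, C.: Conic approximation to nonconvex quadratic programming with convex quadratic constraints. J. Glob. Optim. **61**, 459–478 (2015)
4. Dong, H., Luo, Y.: Compact disjunctive approximations to nonconvex quadratically constrained programs. Optimization Online preprint (2018)
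5. Eisenbrand, F., Hähnle, N., Niemeier, M.: Covering cubes and the closest vector problem. In: Proceedings of the 27th Annual Symposium on Computational Geometry (2011). arXiv:1012.2289
6. Faifman, D.: A Funk perspective on volume, projective invariants and Mahler's conjecture. arXiv:2012.12159 (2020)
7. Golumbic, M.C., Hirst, T., Lewenstein, M.: Uniquely restricted matchings. Algorithmica **31**, 139–154 (2001)
8. Lu, C., Jin, Q., Fang, S.-C., Wang, Z., Xing, W.: Adaptive computable approximation to cones of nonnegative quadratic functions. Optimization **63**, 955–980 (2014)
9. Naszódi, M., Venzin, M.: Covering convex bodies and the closest vector problem. arXiv:1908.08384 (2019)
10. Sturm, J.F., Zhang, S.: On cones of nonnegative quadratic functions. Math. Oper. Res. **28**, 246–267 (2003)
11. Vavasis, S.A.: Approximation algorithms for indefinite quadratic programming. Math. Program. **57**, 279–311 (1992)
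12. Zhou, J., Fang, S.-C., Xing, W.: Conic approximation to quadratic optimization with linear complementarity constraints. Comput. Optim. Appl. **66**, 97–122 (2017)
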